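# Monitoring an online learner for stability without a model

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng and Kim showed that an arbitrary online learner can control a linear system stably if a monitor vetoes some of its proposals. Their monitor needs the exact system matrices, which is the information a learner usually lacks. We give randomized monitors that need neither a model nor a bound on the disturbances, only a stabilizing baseline controller and crude bounds on its response. They guarantee stability for every learner, every disturbance and every outcome of their coins. On an unknown linear time-invariant system, a learner that would pass the model-based test is rejected only finitely often. No deterministic monitor can achieve this. On unknown nonlinear or time-varying systems, the optimal number of false alarms in $T$ steps is $\Theta(T^{1/(k+1)})$, where $k$ is an explicit step function of the guaranteed gain.

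## 1 Introduction

Online learning is most useful when the dynamics are unknown, and that is also when its stability is hardest to guarantee. Ng and Kim [9] proposed leaving the learner unanalyzed and monitoring its proposals instead. Their monitor tests products of closed-loop matrices, so it requires a model. Without one, a monitor that sees the state growing cannot tell whether the cause is the learner or the disturbance. Rejecting every proposal is safe but prevents learning. The question is how much a safe monitor can accept.

Falling back on a trusted controller is the idea of the Simplex architecture [11]. The closest quantitative results are those of Lu and Mo [7, 8], who fall back for a fixed time whenever a threshold is crossed, and analyze the cost under Gaussian noise. A fixed threshold interrupts a good learner forever once the disturbances are large enough, while a threshold that grows without limit gives up boundedness. Other work uses a known approximate linear model [5], or a finite pool of controllers and a known disturbance bound [4, 6]. Unfalsified control [14] needs no model, but its aim is to settle on some stabilizing candidate, rather than to let a given learner run.

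We prove three results about monitors that can only accept or reject.

1. A deterministic monitor that guarantees stability can be forced to reject a constant fraction of the proposals of a fixed deadbeat controller (Proposition 2.1).
2. For nonlinear time-varying plants, a randomized monitor comes arbitrarily close to the gain of a monitor that knows the plant, with $O(\sqrt T)$ false alarms. Larger gains allow $T^{1/3},T^{1/4},\ldots$. We find the exact gains at which the optimal exponent changes (Corollary 3.5).
3. For linear time-invariant plants, a learner that eventually passes the test of [9] is almost surely rejected only finitely often (Theorem 3.8 and Corollary 4.2).

Several ingredients are borrowed. The decomposition (2) is the "nature's $y$" representation of [12]. Estimating the smallest disturbance level consistent with the data goes back at least to Sokolov [13]. Private randomness is used to separate the effect of an input from arbitrary noise in [1, 10], there by injecting test signals. Paying for information only when one intervenes resembles apple tasting [2]. The covering test in Section 3.2 is of the kind used in online regression [15], and holding the baseline after an alarm is a dwell-time argument [3].

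## 2 Preliminaries

Consider first the system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad u_t\in\mathbb R^m. \tag{1}$$

As in [9], a stabilizing gain $K_0$ is given, but now $A$ and $B$ are unknown. Write $u_t=K_0x_t+v_t$. At time $t$ the **learner** proposes a correction $\hat v_t$, which may be any function of $x_t$ and the past. A proposed gain $\hat K_t$ corresponds to $\hat v_t=(\hat K_t-K_0)x_t$. The **monitor** sees the states and the proposals. It either accepts, setting $v_t=\hat v_t$, or rejects, setting $v_t=0$. A rejection thus returns to $K_0$, since no other gain has been certified.

Let $z_t$ be the state that would occur if every proposal were rejected. The monitor does not observe it. We have

$$x_t=z_t+P_t(v_0,\ldots,v_{t-1}), \tag{2}$$

where for (1), $P_t(v)=\sum_{i\ge1}H_iv_{t-i}$ with $H_i=(A+BK_0)^{i-1}B$. We take (2) as our general model and call $P$ the **plant**.

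Signals are zero at negative times. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|z\|_\infty=\sup_t|z_t|$. Fix $\beta>0$ and $0<\lambda<1$, and for any signal $y$ let

$$\langle y\rangle_t=\max_{s\le t}\lambda^{t-s}|y_s|.$$

We consider two classes of plants.

- The class $\mathcal P$ consists of all $P$ with $|P_t(v)|\le\beta\langle v\rangle_{t-1}$. It includes nonlinear and time-varying systems whose baseline loop forgets input perturbations exponentially.
- The class $\mathcal L\subset\mathcal P$ consists of the plants $P_t(v)=\sum_iH_iv_{t-i}$ with $\sum_i\lambda^{1-i}\|H_i\|\le\beta$.

Neither class bounds the order of the system, and $x_t$ may be a measured output rather than the full state.

### 2.1 Stability and false alarms

Fix an arbitrarily small $\delta>0$.

**Definition.** A monitor has **gain $G$** on a class of plants if, for every plant in the class, every learner, every $z$, every outcome of its coins and every $t$,

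$$|x_t|\le G\max\Big(\delta,\ \max_{s\le t}|z_s|\Big). \tag{3}$$

Bounded disturbances give bounded $z$, so (3) implies bounded-input bounded-output (BIBO) stability. Since (3) holds on every sample path, it also covers disturbances that react to the monitor.

Next we specify what ought to be accepted. Let $\Gamma>0$ be a design parameter.

**Definition.** The proposal at time $t$ is **admissible** if

$$|\hat v_t|\le\Gamma\langle z\rangle_t. \tag{4}$$

An admissible correction is in proportion to what the recent disturbances would have done on their own. A monitor that knew $P$ could compute $z$, accept exactly the admissible proposals, and have gain $1+\beta\Gamma$. Section 4 shows that gains passing the test of [9] give admissible proposals.

Our monitors reject in bursts of bounded length, each started by an **alarm**. An alarm is **false** if the proposal at that time is admissible. In all upper bounds on false alarms, $P$ and the bounded sequence $z$ are arbitrary but fixed in advance. The learner may know both, and may see all past coins.

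An example shows the difficulty. Take $A=0$ and $K_0=0$, so that $z_{t+1}=w_t$. For $0<b<\beta$ and $\xi=\sqrt{\beta^2-b^2}$, let

$$B^{\pm}=\begin{bmatrix}\pm b\\ \xi\end{bmatrix},\qquad K=\Gamma\begin{bmatrix}1&b/\xi\end{bmatrix},\qquad e_1=\begin{bmatrix}1\\0\end{bmatrix}. \tag{5}$$

Both plants lie in $\mathcal L$. The learner always proposes $\hat v_t=Kx_t$. Since $KB^-=0$, we have $(B^-K)^2=0$, so $K$ is a deadbeat controller for $B^-$. On that plant $\hat v_t=Kz_t$, which is admissible whenever $z_t$ is a multiple of $e_1$ or of $B^-$. On the other hand, $KB^+=2b\Gamma$. Define

$$a_0=0,\qquad a_{j+1}=1+2b\Gamma a_j.$$

**Proposition 2.1:** *Let $k\ge0$ and $G<1+b\Gamma a_{k+1}$. Suppose a deterministic monitor keeps $|x_t|\le G$ on $B^+$ when $w_t\equiv e_1$. Then there is a disturbance with $\|w\|_\infty\le a_{k+1}$ such that, on $B^-$, all proposals are admissible, yet at least one of any $k+1$ consecutive proposals after time $0$ is rejected.*

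**Proof.** On $B^+$ with $w_t\equiv e_1$ we have $v_0=0$ and $\hat v_{t+1}=\Gamma+2b\Gamma v_t$. So after time $0$, the $j$-th acceptance in a row has $v_t=\Gamma a_j$, and is followed by a state of norm at least $1+b\Gamma a_j$. Hence there are never $k+1$ acceptances in a row, and $0\le v_t\le\Gamma a_k$.

Record this run and put $w_t=(1+2bv_t)e_1$. Then $B^-v_t+w_t=B^+v_t+e_1$. With this disturbance, the plant $B^-$ produces the same observations and therefore the same decisions. □

If $2b\Gamma\ge1$, then $a_k\to\infty$, so the proposition applies to every deterministic monitor that is BIBO stable on $B^+$. The same argument defeats randomized monitors of finite gain if $w_t$ may depend on $v_t$. This is why the disturbances are fixed in advance when we count false alarms.

## 3 Checking for stability without a model

Our monitors allow corrections in proportion to the disturbance level that the data prove. For $\mathcal C\in\{\mathcal P,\mathcal L\}$, let

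$$\ell_t=\min_{P'\in\mathcal C}\ \max_{s\le t}|x_s-P'_s(v)|. \tag{6}$$

For $\mathcal P$ this is simply $\max_{s\le t}(|x_s|-\beta\langle v\rangle_{s-1})^+$. For $\mathcal L$ it is a finite convex program.

Fix $0<\eta\le1$. The **level** $L_t$ is the least number $\delta(1+\eta)^j$, with $j=0,1,\ldots$, that is at least $\ell_t$. Put $L_t=\delta$ for $t<0$, and let

$$J=1+\left\lceil\log_{1+\eta}\max(1,\|z\|_\infty/\delta)\right\rceil.$$

**Proposition 3.1:** *Let $P\in\mathcal C$. Then $L_t$ is nondecreasing, stays among its first $J$ possible values, and satisfies*

$$|z_t|\le L_t+2\beta\langle v\rangle_{t-1}. \tag{7}$$

*A monitor that accepts only when $|\hat v_t|\le RL_t$ has gain $1+(1+\eta)\beta R$ on $\mathcal C$.*

**Proof.** Clearly $\ell_t$ is nondecreasing. Taking $P'=P$ gives $\ell_t\le\max_{s\le t}|z_s|$. This proves the first claim and shows that $L_t\le(1+\eta)\max(\delta,\max_{s\le t}|z_s|)$. If $P'$ attains (6), then $z_t=(x_t-P_t'(v))+P'_t(v)-P_t(v)$, which gives (7). The gain bound follows from $|x_t|\le|z_t|+\beta RL_t$. □

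It remains to make the level rise when the disturbances really are large. By (7), a large disturbance can hide only behind large recent inputs. A random rejection may remove those inputs and expose it.

Below, $\mathcal F_t$ denotes the history before the coin at time $t$ is tossed. It determines $x_t$, $\hat v_t$ and $L_t$, and is trivial for $t<0$.

### 3.1 Nonlinear and time-varying plants

Let $\Lambda=2\beta\Gamma$, and define

$$G_0=1,\qquad G_k=1+\beta\Gamma(1+\Lambda+\cdots+\Lambda^{k-1}). \tag{8}$$

Thus $G_1$ is the gain of the monitor that knows the plant. For an integer $k\ge1$, our algorithm is as follows.

1. Initialization: Set $c_0=0$ and $c_{j+1}=1+\eta+\Lambda c_j$. Choose an integer $h$ with $\lambda^hc_{k+1}\le\eta$. Let $q_t=(t+1)^{-1/(k+1)}$.
2. For $t=0,1,\ldots$
   - (a) Compute $L_t$ with $\mathcal C=\mathcal P$. The **rank** of $\hat v_t$ is the least $j\in\{1,\ldots,k\}$ with $|\hat v_t|\le\Gamma c_jL_t$, or $k+1$ if there is none.
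   - (b) If an alarm was raised in the preceding $h-1$ steps, REJECT.
   - (c) Otherwise call $t$ **free**. If the rank is $j$, raise an alarm and REJECT with probability $q_t^{k+1-j}$. With the remaining probability, ACCEPT.

Proposals of rank $k+1$ are never accepted, so $|v_t|\le\Gamma c_kL_t$ for all $t$. We first show that larger disturbances are exposed with larger probability.

**Lemma 3.2:** *Let $s\ge0$ and $1\le i\le k$. On the event $|z_s|>c_iL_{s-h}$,*

$$\Pr(L_s>L_{s-h}\mid\mathcal F_{s-h})\ge q_s^{k+1-i}.$$

**Proof.** Let $\tau$ be the first free time in $[s-h,s-1]$ whose proposal has rank at least $i$. Let $E$ be the event that $\tau$ does not exist, or that an alarm is raised at $\tau$. Since $q_t$ is decreasing, $\Pr(E\mid\mathcal F_{s-h})\ge q_s^{k+1-i}$. On $E$, no proposal of rank at least $i$ is accepted in $[s-h,s-1]$.

Suppose that $E$ holds and $L_s=L_{s-h}=L$. The inputs in that interval then have norm at most $\Gamma c_{i-1}L$. Older inputs contribute at most $\lambda^h\Gamma c_kL$ to $\langle v\rangle_{s-1}$. By (7),

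$$|z_s|\le(1+\Lambda c_{i-1}+\lambda^h\Lambda c_k)L\le c_iL,$$

a contradiction. □

**Theorem 3.3:** *This monitor has gain $(1+\eta)^2G_k$ on $\mathcal P$. For every plant in $\mathcal P$, every learner and every bounded $z$, the expected number of false alarms before time $T$ is at most*

$$(k+1+h^2J)\,T^{1/(k+1)}.$$

**Proof.** The gain follows from Proposition 3.1 with $R=\Gamma c_k$, because $c_k=(1+\eta)(1+\cdots+\Lambda^{k-1})$.

For $s\ge0$, let $i$ be the largest index in $\{1,\ldots,k\}$ with $|z_s|>c_iL_{s-h}$, and put $\pi_s=q_s^{k+1-i}$. Put $\pi_s=0$ if there is no such index or if $s<0$. Since $z$ is fixed, $\pi_s$ is determined by $\mathcal F_{s-h}$. Each increase of the level makes $L_s>L_{s-h}$ for $h$ values of $s$. Lemma 3.2 therefore gives

$$\sum_s\mathbb E\pi_s\le hJ.$$

Consider an admissible proposal of rank $j\ge2$ at a time $t<T$. Then $\langle z\rangle_t>c_{j-1}L_t>L_t$. For $s\le t-h$, (7) gives

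$$\lambda^{t-s}|z_s|\le\lambda^h(1+\Lambda c_k)L_t\le L_t.$$

So some $s\in(t-h,t]$ has $|z_s|>c_{j-1}L_t\ge c_{j-1}L_{s-h}$. For this $s$,

$$\pi_s\ge q_s^{k+2-j}\ge T^{-1/(k+1)}q_t^{k+1-j}.$$

Including the case of rank $1$, the conditional probability of a false alarm at time $t$ is at most

$$q_t^k+T^{1/(k+1)}\sum_{t-h<s\le t}\pi_s.$$

Take expectations, sum over $t<T$, and use $\sum_{t<T}q_t^k\le(k+1)T^{1/(k+1)}$. □

Theorem 3.3 has a matching converse. It holds even for monitors that are safe only with probability $1/2$, and only on the linear systems built from (5).

**Theorem 3.4:** *Let $k\ge0$ and $G<1+b\Gamma a_{k+1}$, and let the learner be the gain $K$ of (5). Suppose a randomized monitor satisfies $\Pr(\sup_t|x_t|\le G)\ge1/2$ for every fixed sequence $B_t\in\{B^+,B^-\}$ and every fixed $w$ with $\|w\|_\infty\le1$.*

*Then for all large $T$ there is a fixed disturbance with $\|w\|_\infty\le a_{k+1}$ such that, on the constant plant $B^-$, all proposals are admissible and the expected number of rejections before time $T$ is at least*

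$$\frac1{10}\left\lfloor\frac{T-1}{k+2}\right\rfloor^{1/(k+1)}.$$

**Proof.** Starting at time $1$, take $T'=\lfloor(T-1)/(k+2)\rfloor$ consecutive blocks of length $k+2$. Let $q=(T')^{-1/(k+1)}$. Give each block an independent height $Y\in\{1,\ldots,k+1\}$, with $\Pr(Y\ge j)=q^{j-1}$. We run two systems with the same heights and the same coins.

- In the *first*, the plant is $B^-$. At position $j\le Y$ of a block, $z=a_je_1$. At position $Y+1$, $z=B^-/\beta$. Elsewhere $z=0$.
- In the *second*, $z=e_1$ at positions $j\le Y$, and $z$ is otherwise as in the first. The input matrix is $B^+$ at positions $j<Y$ and $B^-$ elsewhere. Here $\|w\|_\infty\le1$.

In the first system the proposal is $\Gamma a_j$ at position $j\le Y$, and zero elsewhere. All proposals are admissible. Moreover,

$$a_{j+1}e_1+B^-\Gamma a_j=e_1+B^+\Gamma a_j.$$

So the two runs coincide unless a proposal is rejected at some position $j<Y$. If the proposal at position $k+1$ of a block of height $k+1$ is accepted, the next state has norm $1+\beta\Gamma a_{k+1}>G$.

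Let $Q$ count the rejections at positions $j\le Y$ in the first system, and suppose that $\mathbb EQ\le1/(10q)$. At such a position, the history reveals only $Y\ge j$ about the current height. The conditional probability that $Y>j$ is thus at most $q$. Hence the runs differ with probability at most $q\,\mathbb EQ\le0.1$.

By Markov's inequality, $\Pr(Q\ge1/(2q))\le0.2$. The number $Z$ of blocks of height $k+1$ is binomial with mean $T'q^k=1/q$. By Chebyshev's inequality, $\Pr(Z\le1/(2q))\le4q\le0.1$ for large $T$.

With probability at least $0.6$, therefore, the runs coincide and $Q<Z$. In that case the state of the second system exceeds $G$ in norm. This contradicts the hypothesis, averaged over the heights. So $\mathbb EQ>1/(10q)$, and the same bound holds for some fixed choice of heights. □

**Corollary 3.5:** *Let $k\ge0$ and $G_k<G<G_{k+1}$. Let $x_t$ have dimension at least two, and let $W$ be a sufficiently large constant. Consider the instances in $\mathcal P$ with $\|z\|_\infty\le W\delta$ in which all proposals are admissible. Among monitors with gain $G$ on $\mathcal P$, the minimax expected number of rejections in $T$ steps on these instances is $\Theta(T^{1/(k+1)})$.*

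**Proof.** For the upper bound, use Theorem 3.3 with small $\eta$, noting that an alarm causes $h$ rejections. If $k=0$, reject everything. For the lower bound, rescale so that $\delta=1$ and apply Theorem 3.4. This is possible because $1+b\Gamma a_{k+1}\to G_{k+1}$ as $b\to\beta$. □

If $\Lambda\ge1$, then $G_k\to\infty$, so every finite gain forces polynomially many rejections. For $\Lambda>1$, the optimal exponent is asymptotic to $\ln\Lambda/\ln G$.

If $\Lambda<1$, there remains the range $G>1+\beta\Gamma/(1-\Lambda)$. There one can accept exactly when $|\hat v_t|\le\Gamma L_t/(1-\Lambda)$, with $\eta$ small. Inequality (7) then gives $|z_t|\le L_t/(1-\Lambda)$, so no admissible proposal is rejected.

### 3.2 Linear time-invariant plants

When the plant is known to lie in $\mathcal L$, what one experiment shows about an input direction remains true. The monitor can then stop experimenting in directions it has already tested.

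Take $\mathcal C=\mathcal L$ and $\eta=1$. Choose positive integers $h,n$ such that

$$R=11hn\Gamma,\qquad \beta R\lambda^h\le1,\qquad 2^n>(1+n\beta^2R^2)^{mh}. \tag{9}$$

For any $X\ge2+m(1+\beta\Gamma)/(1-\lambda)$ and a large absolute constant $C$, we may take

$$h=\left\lceil\frac{C\ln X}{1-\lambda}\right\rceil,\qquad n=\lceil Cmh\ln X\rceil.$$

Indeed, these give $n\le4C^2X^4$, $\beta R\le88C^3X^7$ and $\lambda^h\le X^{-C}$, which imply (9) for large $C$.

Let $\phi_t=(v_{t-1},\ldots,v_{t-h})\in\mathbb R^{mh}$. The **forecasts** at time $t$ are the values that $\phi_{t+1},\ldots,\phi_{t+h}$ would take if $\hat v_t$ were accepted and all later proposals rejected. The monitor can compute these without a model. A list $S$ of vectors **covers** $\phi$ if

$$\phi^TV_S^{-1}\phi\le1,\qquad\text{where}\quad V_S=(L_t/\beta)^2I+\sum_{g\in S}gg^T.$$

The algorithm keeps a counter $p$ and $1+\lceil2\log_2p\rceil$ lists. An alarm at time $t$ puts the times $t+1,\ldots,t+2h$ **on hold**.

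1. Initialization: Set $p=1$, with one empty list.
2. For $t=0,1,\ldots$, carry out the first case that applies.
   - (a) If $L_t>L_{t-1}$, empty all lists, raise an alarm and REJECT.
   - (b) If $t$ is on hold, REJECT.
   - (c) **Overflow.** If $|\hat v_t|>RL_t$, raise an alarm and REJECT. Increase $p$ by one, and add empty lists as needed.
   - (d) If every list covers every forecast, ACCEPT.
   - (e) **Test.** Otherwise raise an alarm and toss a fair coin. On tails, REJECT. On heads, ACCEPT and extend the first list that fails to cover some forecast: go through the forecasts in order, appending each one that the list does not cover at that moment.

Because of the hold, a forecast stored at time $t$ is one of the actual vectors $\phi_{t+1},\ldots,\phi_{t+h}$.

**Lemma 3.6:** *Every list has fewer than $n$ entries. If $S$ covers $\phi$ at level $L$, then every matrix $M$ with $mh$ columns satisfies*

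$$|M\phi|^2\le(L/\beta)^2\|M\|^2+\sum_{g\in S}|Mg|^2. \tag{10}$$

**Proof.** Appending $g$ multiplies $\det V_S$ by $1+g^TV_S^{-1}g>2$. Every entry has $|g|^2\le hR^2L^2$. With $n$ entries, the arithmetic-geometric mean inequality for the eigenvalues would give

$$2^n\le\det\big((\beta/L)^2V_S\big)\le(1+n\beta^2R^2)^{mh},$$

contrary to (9). For (10), Cauchy–Schwarz gives $(y^TM\phi)^2\le y^TMV_SM^Ty$ for every unit vector $y$. □

A **phase** is a maximal interval on which $L_t$ is constant. A test at time $\tau$ is **revealing** if setting $v_\tau=\cdots=v_{\tau+h-1}=0$ would make $\ell_{\tau+h}>L_\tau$. The monitor cannot check this condition, but since $P$ and $z$ are fixed, it is determined before the coin is tossed. A **miss** is a revealing test that comes up heads.

If a revealing test comes up tails, the phase ends during the hold, before any further test. So for each possible value of the level,

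$$\Pr(\text{the phase at this level has at least }r\text{ misses})\le2^{-r}. \tag{11}$$

The main step is to show that a single list untouched by misses rules out large hidden disturbances.

**Lemma 3.7:** *Suppose that neither (a) nor (b) applies at time $t$, and that the current phase has so far had fewer misses than there are lists. Then $\langle z\rangle_t\le11hnL_t$.*

**Proof.** Write $L=L_t$. Let $H$ be the true plant, let $H'\in\mathcal L$ attain $\ell_t$, and put $\Delta_i=H_i'-H_i$. Then $\|\Delta_i\|\le2\beta$. Bold letters denote truncations, so that $\mathbf H'=[H'_1\ \cdots\ H'_h]$ and $\|\mathbf H'\|\le\beta$. For any plant in $\mathcal L$, the terms with $i>h$ contribute at most $\beta\lambda^hRL\le L$ to the output. Hence

$$|x_s-\mathbf H'\phi_s|\le2L\qquad(s\le t). \tag{12}$$

Each miss extends only one list. So some list $S$ has not been extended by a miss in this phase.

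*Tested inputs.* Consider a test at a time $\tau<t$ in this phase that extended $S$. Then $\tau+2h<t$. Let $x^0_s$ and $\phi^0_s$, for $s\le\tau+h$, be the values that would have occurred on tails. The test was not revealing. So some $H''\in\mathcal L$ fits these values to within $L$, and therefore satisfies the analogue of (12) for them.

Just before the test, each entry $g$ of $S$ was an actual $\phi_s$ with $s\le\tau$. The two histories agree at those times, so $|(\mathbf H'-\mathbf H'')g|\le4L$.

At that moment $S$ also covered $\phi^0_{\tau+1},\ldots,\phi^0_{\tau+h}$. To see this, note that if $\tau=0$ or a hold ended at $\tau-1$, these vectors are all zero. Otherwise case (d) applied at $\tau-1$, and each of them is zero or a forecast made at $\tau-1$. By (10), for $1\le i\le h$,

$$|(\mathbf H'-\mathbf H'')\phi^0_{\tau+i}|\le\sqrt{4+16(n-1)}\,L\le4\sqrt n\,L.$$

The inputs of the two histories differ only in $v_\tau$. Thus $x_{\tau+i}-x^0_{\tau+i}=H_iv_\tau$ and $\mathbf H'(\phi_{\tau+i}-\phi^0_{\tau+i})=H'_iv_\tau$. It follows that

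$$\Delta_iv_\tau=(\mathbf H'\phi_{\tau+i}-x_{\tau+i})+(x^0_{\tau+i}-\mathbf H''\phi^0_{\tau+i})+(\mathbf H''-\mathbf H')\phi^0_{\tau+i}.$$

Therefore $|\Delta_iv_\tau|\le8\sqrt n\,L$ for $1\le i\le h$.

*Untested inputs.* Let $t_0\le t$ be the first time after the latest hold, or $0$ if there has been none. Case (d) applied at every $s\in[t_0,t)$, with the current lists. So $S$ covers $\phi_{s+1}$, whose first block is $v_s$. The first block of each entry of $S$ is zero or one of the inputs $v_\tau$ just considered. Applying (10) to $M=[\Delta_i\ 0\ \cdots\ 0]$ gives

$$|\Delta_iv_s|\le\sqrt{4+64n(n-1)}\,L\le8nL\qquad(1\le i\le h).$$

The bound also holds for $s\in[t_0-2h,t_0)$, where $v_s=0$.

*The disturbances.* For $t_0-h\le s\le t$,

$$|z_s|\le|x_s-\mathbf H'\phi_s|+\sum_{i\le h}|\Delta_iv_{s-i}|+\Big|\sum_{i>h}H_iv_{s-i}\Big|\le(3+8hn)L\le11hnL.$$

For $s<t_0-h$, (7) and (9) give $\lambda^{t-s}|z_s|\le\lambda^h(1+2\beta R)L\le3L$. □

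**Theorem 3.8:** *This monitor has gain $1+22hn\beta\Gamma$ on $\mathcal L$. Take any plant in $\mathcal L$, any learner and any bounded $z$. Let $U_T$ be the number of inadmissible proposals before time $T$. Then the expected number of false alarms before time $T$ is at most*

$$6Jn\big(1+\log_2(1+J+\mathbb EU_T)\big).$$

*Almost surely, if only finitely many proposals are inadmissible, then only finitely many are rejected.*

**Proof.** The gain follows from Proposition 3.1.

A false overflow has $\Gamma\langle z\rangle_t>RL_t$, that is, $\langle z\rangle_t>11hnL_t$. By Lemma 3.7, the $p$-th overflow can be false only if some phase has at least $1+\lceil2\log_2p\rceil$ misses. By (11), this has probability at most $J/(2p^2)$. The expected number of false overflows over all time is therefore at most $J$.

Let $O_T$ count all overflows before time $T$, so that $\mathbb EO_T\le J+\mathbb EU_T$. Before time $T$ there are at most $2+2\log_2(1+O_T)$ lists. Each head appends at least one vector. By Lemma 3.6, the number of heads is at most $2Jn(1+\log_2(1+O_T))$.

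The expected number of tests is twice the expected number of heads. By Jensen's inequality it is at most $4Jn(1+\log_2(1+J+\mathbb EU_T))$. Case (a) occurs at most $J$ times. Adding the three kinds of alarm proves the bound.

For the last claim, almost surely there are finitely many false overflows. Also, almost surely, infinitely many tests would produce infinitely many heads. If finitely many proposals are inadmissible, there are thus finitely many overflows, lists, heads and tests. Each alarm causes at most $2h+1$ rejections. □

In particular, every learner suffers only $O(\log T)$ false alarms in expectation. The bounds involve neither the order of the plant nor the dimension of $x_t$.

## 4 Application to learned gains

We now return to the setting of [9], allowing $A$ and $B$ in (1) to depend on $t$. Let $D_t=A_t+B_tK_0$ and $\hat D_t=A_t+B_t\hat K_t$. For $\kappa\ge1$, consider the conditions

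$$\|D_{t-1}\cdots D_s\|\le\kappa\lambda^{3(t-s)}\qquad(t\ge s\ge0), \tag{13}$$

$$\|\hat D_{t-1}\cdots\hat D_s\|\le\kappa\lambda^{3(t-s)}\quad\text{and}\quad\|\hat K_s-K_0\|\le\psi\qquad(t\ge s\ge t_1). \tag{14}$$

Summing a geometric series shows that (13) puts the plant in $\mathcal P$ for any $\beta\ge\kappa\sup_t\|B_t\|/(1-\lambda)$. It lies in $\mathcal L$ if $A$ and $B$ are constant.

Ng and Kim assume bounded gains and $\|(A+BK_0)^N\|\le1-\epsilon$. Their monitor ensures that every product of $N$ consecutive applied closed-loop matrices has norm at most $1-\epsilon$ [9, Lemma 3.3]. Let $\psi'\ge1$ bound the norms of the closed-loop matrices. Then (13) holds, and any sequence of proposals that their monitor would accept from time $t_1$ on satisfies (14), with

$$\lambda=(1-\epsilon)^{1/(3N)},\qquad\kappa=(\psi')^{N-1}/(1-\epsilon).$$

**Proposition 4.1:** *Assume (13) and (14), and let $\Gamma=3\psi\kappa^4/(1-\lambda)$. Suppose every maximal run of rejections has length at least $h$, where $\kappa^2\lambda^h\le1$. Then all but finitely many proposals are admissible. If $t_1=0$, all of them are.*

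**Proof.** Let $M_t\in\{D_t,\hat D_t\}$ be the matrix actually applied. Split an interval $[s,t)$, with $s\ge t_1$, into runs of acceptances and runs of rejections. Suppose $r$ of the rejection runs are neither first nor last. Then there are at most $2r+3$ runs, and $rh\le t-s$. Hence

$$\|M_{t-1}\cdots M_s\|\le\kappa^{2r+3}\lambda^{3(t-s)}\le\kappa^3\lambda^{2(t-s)}.$$

The difference $d_t=x_t-z_t$ satisfies $d_{t+1}=M_td_t+(M_t-D_t)z_t$. For $t_1\le s<t$, we have $\|M_s-D_s\|\le2\kappa\lambda^3$ and $|z_s|\le\lambda^{s-t}\langle z\rangle_t$. Summing gives

$$|x_t|\le\Big(1+\frac{2\kappa^4\lambda^2}{1-\lambda}\Big)\langle z\rangle_t+\kappa^3\lambda^{2(t-t_1)}|d_{t_1}|.$$

The coefficient of $\langle z\rangle_t$ is strictly less than $\Gamma/\psi$, and $|\hat v_t|\le\psi|x_t|$. This settles the case $d_{t_1}=0$, which includes $t_1=0$. If $d_{t_1}\ne0$, then $\langle z\rangle_{t_1}>0$. Since $\langle z\rangle_t\ge\lambda^{t-t_1}\langle z\rangle_{t_1}$, the last term is $o(\langle z\rangle_t)$. □

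**Corollary 4.2:** *Let $A$ and $B$ be constant and unknown, and assume (13). Given only $K_0$, the numbers $\kappa,\lambda,\psi$ and a bound on $\|B\|$, the monitor of Section 3.2 makes (1) BIBO stable for every learner. Moreover, for every fixed bounded disturbance sequence:*

1. *Almost surely, if the proposed gains satisfy (14) for some $t_1$, only finitely many are rejected.*
2. *If they always satisfy (14) with $t_1=0$, the expected number of rejections over all time is at most $6(2h+1)Jn(1+\log_2(1+J))$.*

**Proof.** Take $X\ge\kappa$ when choosing $h$, so that $\kappa^2\lambda^h\le1$. Rejections occur in runs of length at least $2h$. Apply Proposition 4.1 and Theorem 3.8. □

For time-varying matrices and $t_1=0$, Theorem 3.3 with $\kappa^2\lambda^h\le1$ likewise gives $O(T^{1/(k+1)})$ expected rejections.

These counts also bound the effect of monitoring on the trajectory. Let $t_1=0$, and let $\hat x_t$ be the state obtained by applying the same sequence of proposed gains with no vetoes. Then

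$$x_{t+1}-\hat x_{t+1}=\hat D_t(x_t-\hat x_t)+(M_t-\hat D_t)x_t,$$

and the last term vanishes at accepted steps. So $\sum_{t\le T}|x_t-\hat x_t|$ is at most $2\kappa^2\|x\|_\infty/(1-\lambda)$ times the number of rejections before time $T$.

## 5 Discussion

Two variants of the monitor of Section 3.1 deserve mention. The first dispenses with $\beta$ and $\lambda$.

**Proposition 5.1:** *There is a monitor, depending only on $\Gamma$ and $\delta$, that is BIBO stable on $\mathcal P$ for all $\beta,\lambda$ and all learners, and raises $O(\sqrt T\log^2T)$ false alarms in expectation. The constant depends on $\beta,\lambda,\Gamma$ and $\|z\|_\infty/\delta$.*

**Proof.** Let $h_t=\lceil\ln^2(t+2)\rceil$. Start the level at $\delta$. Double it at time $t$ exactly when the preceding $h_t$ inputs were zero and $|x_t|>L_{t-1}$. At a free time, raise an alarm with certainty if $|\hat v_t|>2\Gamma L_t$, and with probability $(t+1)^{-1/2}$ otherwise. An alarm rejects $2h_t$ proposals.

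From some time $t_*$ on, $2\beta\Gamma\lambda^{h_t}\le1/2$. Then $h_t$ zero inputs imply $|x_t-z_t|\le L_{t-1}/2$. Hence $L_t\le\max(2^{t_*}\delta,4\|z\|_\infty)$, which gives stability and a bounded number of doublings.

Call $s$ *large* if $|z_s|>2L_{s-h_s}$. For $s$ beyond a constant, an alarm at the first free time in $[s-h_s,s)$ lasts through time $s-1$. As in Lemma 3.2, a large $s$ then has $L_s>L_{s-h_s}$ with conditional probability at least $(s+1)^{-1/2}$. So the expected number of large $s<T$ is $O(h_T\sqrt T)$.

A false alarm with $|\hat v_t|>2\Gamma L_t$ has $\langle z\rangle_t>2L_t\ge2\delta$, so it occurs within $O(1)$ steps after a large time. The expected number of other alarms is $O(\sqrt T)$. □

The second variant lets the bound on the state shrink after the disturbances subside.

**Proposition 5.2:** *In the monitor of Section 3.1, restrict the maximum defining $\ell_t$ to the current epoch $[2^i,2^{i+1})$. The gain bound is unchanged. For bounded $z$, the expected number of false alarms is still $O(T^{1/(k+1)})$, and*

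$$\limsup_t|x_t|\le(1+\eta)^2G_k\max\big(\delta,\ \limsup_t|z_t|\big).$$

**Proof.** The bounds on the state follow from $L_t\le(1+\eta)\max(\delta,\max_{t/2\le s\le t}|z_s|)$. Inequality (7) is unaffected, and the level is nondecreasing within an epoch. Apart from this, the proofs of Lemma 3.2 and Theorem 3.3 use the past only to bound discounted values of $v$ and $z$ that are at least $h$ steps old. Both signals are bounded and $L_t\ge\delta$, so those bounds hold again after the first $O(1)$ steps of each epoch. Epoch $i$ thus contributes $O(2^{i/(k+1)})$ false alarms in expectation, and these bounds sum to $O(T^{1/(k+1)})$. □

Some limitations remain. All our results require a stabilizing baseline. The convex program in Section 3.2 grows with $t$, and we have not tested the monitors experimentally. We also do not know the least gain at which finitely many rejections are possible on $\mathcal L$. Theorem 3.8 shows that it exceeds the gain $1+\beta\Gamma$ of the monitor that knows the plant by a factor of at most $m/(1-\lambda)^2$, up to constants and logarithms.

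## References

[1] O. Granichin. Linear regression and filtering under nonstandard assumptions (arbitrary noise). *IEEE Transactions on Automatic Control*, 2004.

[2] D. Helmbold, N. Littlestone, and P. Long. Apple tasting. *Information and Computation*, 2000.

[3] J. Hespanha and A. S. Morse. Stability of switched systems with average dwell-time. In *Proc. IEEE Conference on Decision and Control*, 1999.

[4] J. Kim and J. Lavaei. Online bandit nonlinear control with dynamic batch length and adaptive learning rate. arXiv:2410.03230, 2024.

[5] T. Li, R. Yang, G. Qu, Y. Lin, S. Low, and A. Wierman. Equipping black-box policies with model-based advice for stable nonlinear control. arXiv:2206.01341, 2022.

[6] Y. Li, J. Preiss, N. Li, Y. Lin, A. Wierman, and J. Shamma. Online switching control with stability and regret guarantees. arXiv:2301.08445, 2023.

[7] Y. Lu and Y. Mo. Ensuring the safety of uncertified linear state-feedback controllers via switching. arXiv:2205.08817, 2022.

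[8] Y. Lu and Y. Mo. Safe and efficient switching controller design for partially observed linear-Gaussian systems. arXiv:2212.04140, 2022.

[9] A. Y. Ng and H. J. Kim. Stable adaptive control with online learning. In *Advances in Neural Information Processing Systems*, 2004.

[10] B. Satchidanandan and P. R. Kumar. Dynamic watermarking: Active defense of networked cyber-physical systems. *Proceedings of the IEEE*, 2017.

[11] D. Seto, B. Krogh, L. Sha, and A. Chutinan. The Simplex architecture for safe online control system upgrades. In *Proc. American Control Conference*, 1998.

[12] M. Simchowitz, K. Singh, and E. Hazan. Improper learning for non-stochastic control. In *Conference on Learning Theory*, 2020.

[13] V. F. Sokolov. Adaptive suboptimal control of a linear system with bounded disturbances. *Systems and Control Letters*, 1985.

[14] M. Stefanovic and M. Safonov. Safe adaptive switching control: Stability and convergence. *IEEE Transactions on Automatic Control*, 2008.

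[15] A. Strehl and M. Littman. Online linear regression and its application to model-based reinforcement learning. In *Advances in Neural Information Processing Systems*, 2007.
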